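# Sharp Window and Network-Size Thresholds for the Joint Objective of Integral Physics-Informed Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Integral physics-informed neural networks reconstruct higher-order interactions by fitting a trajectory surrogate and the interaction coefficients together, but their existing error bound holds the surrogate fixed. We study how far such a bound extends to near-global minimizers of the joint objective. The system is fixed and smooth, the surrogates have bounded values and unrestricted weights, and residuals are integrated exactly. The answer depends on one integral $\kappa$ of the window-length law, known from the problem of whether a Lévy process hits points. If $\kappa=\infty$, as for fixed or uniformly sampled windows, surrogates of unrestricted size make all interaction structures fit any data equally well. If $\kappa<\infty$, the window density is nonincreasing and an excitation condition holds, then $M$ equispaced observations with independent noise of level $\sigma$ give error $\mathcal O(\sigma/\sqrt M)$, up to sparsity and optimization terms. This case includes the differential residual. For windows of finite total weight and Gaussian noise, we also locate the size at which a ReLU surrogate with skip connections stops being consistent. It is $\log_2M+\mathcal O(1)$ neurons on a uniform grid, and of order $M^{1/3}$ for independent uniform sampling times.

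## 1 Introduction

Ecological communities, contagion processes and oscillator networks can be driven by interactions among three or more nodes. Recovering these interactions from time series usually requires estimates of time derivatives, which are sensitive to noise. Integrating the governing equations avoids this step [2], and integral estimators based on a separately smoothed trajectory attain the parametric rate [3]. Estimators that fit the trajectory and the parameters together have been studied mainly with differential residuals, in generalized profiling [4, 5] and in physics-informed neural networks (PINNs) [6, 7].

Recently, Mao et al. [1] combined the two ideas in IntegralPINN. They prove that, for a fixed and accurate surrogate, a window-integrated residual gives a parameter error bound without the amplification factor in their bound for the differential residual. They explicitly leave joint optimization, random window lengths and sparsity regularization outside the analysis.

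Here, we include these three features and establish the following limits.

- **Windows (Theorem 1).** For surrogates of unrestricted size and nonincreasing window densities, one integral decides between two extremes. Either the data play no part in selecting the interactions, or, under excitation and equispaced sampling, the parametric rate is attained. The default windows of [1] also lead to the first outcome, and the differential residual leads to the second. Joint minimization thus reverses the comparison in [1].
- **Size (Theorem 2).** For windows of finite total weight, Gaussian noise and a uniform grid, consistency of ReLU surrogates with skip connections ends at $\log_2M$ neurons, up to a bounded additive term. This is far below the size needed to fit the noise. Random sampling moves the threshold to order $M^{1/3}$. For any sampling times, all but $\mathcal O(M^{1/3})$ sizes leave the interaction structures nearly tied.

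The closest negative result we know is due to Doumèche, Biau and Boyer [8, Proposition 3.1]. They show that a PINN of width at least $M-1$ can overfit by exploiting finitely many collocation points, and the exact physics loss diverges in their example. In ours the exact loss tends to zero for every candidate parameter, and logarithmically many neurons suffice.

Several ingredients are borrowed. Cheap spikes at labeled points are known in Laplacian semi-supervised learning [9], including for fractional penalties [10]. The integral $\kappa$ is that of Kesten and Bretagnolle [11, 12]. Our networks use folding [13], bit extraction [14], and storage ideas related to [15, 16]. The contributions are the window criterion and the matching size thresholds for parameter recovery.

Section 2 defines the objective and Section 3 constructs the surrogates. Section 4 proves the theorems, Section 5 gives examples, and Section 6 discusses their scope.

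## 2 Problem Formulation

Stack the interaction tensors into a vector $b\in\mathbb R^p$ and write the dynamics as
$$\dot x=g(x,b)=f(x)+F(x)b,\qquad t\in[0,T].$$
The known maps $f,F$ are $C^1$ near the cube $\mathcal D=[-R,R]^n$. The compact parameter set $\mathcal B$ contains $0$ and the true vector $b^\star$, and the true trajectory $x^\star$ stays in $\mathcal D$. We observe
$$\tilde x(t_l)=x^\star(t_l)+w(t_l),\qquad l=1,\dots,M,$$
at $M\ge2$ distinct times. The *uniform grid* is $t_l=(l-1)T/(M-1)$.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L_2(0,T)$ norm. The empirical inner product is $\langle u,v\rangle_M=M^{-1}\sum_lu(t_l)^\top v(t_l)$, with seminorm $\|\cdot\|_M$.

**Assumption 1.** For every $b\in\mathcal B$, the dynamics has some solution $y_b:[0,T]\to\mathcal D$.

The initial state is free. The assumption therefore holds when the origin is an equilibrium for all $b$, as in population and contagion models. It also holds for bounded vector fields, such as Kuramoto fields, when $R$ is large.

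A *window law* consists of a number $a\ge0$ and a Borel measure $\nu$ on $(0,T)$ with $c_\nu=a+\int h^2\nu(dh)<\infty$. For an interval $I$, let
$$\mathcal E_I(z)=a\int_I|\dot z|^2dt+\int\!\!\int_{t,\,t+h\in I}|z(t+h)-z(t)|^2\,dt\,\nu(dh),$$
and put $\mathcal E=\mathcal E_{[0,T]}$. A *surrogate* is a Lipschitz map $x:[0,T]\to\mathcal D$. Its physics loss is
$$\mathcal P(x,b)=\mathcal E(z_{x,b}),\qquad z_{x,b}(t)=x(t)-\int_0^tg(x(s),b)\,ds.$$
The increments of $z_{x,b}$ are exactly the integral residuals of [1]. For fixed $\lambda>0$ and a sparsity weight $\eta\ge0$, the objective is
$$\mathcal L(x,b)=\|x-\tilde x\|_M^2+\lambda\mathcal P(x,b)+\eta\|b\|_1 .$$

We call the law *finite* if $a=0$ and $\nu$ has finite mass. A fixed window gives a point mass. The random windows of [1] give the density $1/(h_{\max}(T-h))$ on $(0,h_{\max}]$, with default $h_{\max}=T/2$. Both laws are finite. The differential residual is $a=1$, $\nu=0$.

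**Assumption 2.** With $\Phi(t)=\int_0^tF(x^\star(s))ds$, we have $\mathcal E(\Phi v)>0$ for all $v\ne0$.

For the differential residual and for a fixed window, these are the two excitation conditions of [1].

A *network of size $U$* has neurons $u_1,\dots,u_U$, where $u_j$ is the positive part of an affine function of $t,u_1,\dots,u_{j-1}$. Its outputs are affine in $t,u_1,\dots,u_U$. Let $\mathcal N_U$ be the set of surrogates computed by such networks, and let $\mathcal N_\infty=\bigcup_U\mathcal N_U$. Define
$$D_U=\inf_{x\in\mathcal N_U}\|x-\tilde x\|_M^2,\qquad Q_U(b)=\inf_{x\in\mathcal N_U}\big\{\|x-\tilde x\|_M^2+\lambda\mathcal P(x,b)\big\},$$
and $\Delta_U=\sup_{\mathcal B}Q_U-\inf_{\mathcal B}Q_U$. If $\Pi$ is the projection onto $\mathcal D$, then $D_\infty=\|\Pi\tilde x-\tilde x\|_M^2$.

A *$\zeta$-minimizer* is a pair $(\hat x,\hat b)\in\mathcal N_U\times\mathcal B$ whose objective is within $\zeta$ of the infimum over that set. Comparison with $b=0$ gives
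$$\eta\|\hat b\|_1\le\Delta_U+\zeta. \tag{1}$$
Thus, when $Q_U$ is constant, any positive sparsity weight selects the empty interaction structure.

Throughout, constants $C$ may depend on the system, $T$, $R$, $\mathcal B$, $\lambda$ and the window law. They do not depend on $M$, $U$, $\eta$ or the noise.

## 3 Masked Neural Surrogates

This section builds surrogates that follow one curve at the sampling times and another at most other times. The data loss is determined by the first curve, and the physics loss is essentially determined by the second.

### 3.1 Stability of the Physics Loss

The map $\sqrt{\mathcal E}$ is a seminorm, and $\mathcal E(z)\le c_\nu\|\dot z\|^2$ by the Cauchy–Schwarz inequality. Put $\|z\|_H^2=\|z\|^2+\mathcal E(z)$. For a finite law, $\|z\|_H\le C\|z\|$. Splitting the increment of a product gives, for bounded Lipschitz $\chi$,
$$\mathcal E_I(\chi z)\le2\|\chi\|_\infty^2\,\mathcal E_I(z)+2c_\nu\operatorname{Lip}(\chi)^2\|z\|_{L_2(I)}^2. \tag{2}$$

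**Lemma 1.** *For surrogates $x,x'$ and $b\in\mathcal B$,*
$$\big|\sqrt{\mathcal P(x,b)}-\sqrt{\mathcal P(x',b)}\big|\le C\|x-x'\|_H. \tag{3}$$
*Under Assumption 2, the error $\delta=x-x^\star$ satisfies*
$$|b-b^\star|+\|\delta\|_H\le C\big(\sqrt{\mathcal P(x,b)}+\|\delta\|\big). \tag{4}$$

**Proof.** We have $z_{x,b}-z_{x',b}=x-x'-A$, where $A(t)=\int_0^t(g(x,b)-g(x',b))ds$. Since $g$ is uniformly Lipschitz in the state, $\sqrt{\mathcal E(A)}\le C\|x-x'\|$. This proves (3). Taking $x'=x^\star$ gives
$$z_{x,b}=x^\star(0)+\delta-A-\Phi\,(b-b^\star). \tag{5}$$

Let $\mathcal E^r$ be the form of the finite law consisting of $\nu|_{[r,T)}$ and a mass $a/r^2$ at $r$. Then $\mathcal E^r\le\mathcal E$, and $\mathcal E^r(\Phi v)\to\mathcal E(\Phi v)$ as $r\to0$. These are quadratic forms on $\mathbb R^p$, so some fixed $r,\mu>0$ satisfy $\mathcal E^r(\Phi v)\ge\mu|v|^2$ for all $v$. Applying $\sqrt{\mathcal E^r}$ to (5) yields
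$$\sqrt\mu\,|b-b^\star|\le\sqrt{\mathcal P(x,b)}+C\|\delta\|.$$
Applying $\sqrt{\mathcal E}$ to (5) yields $\sqrt{\mathcal E(\delta)}\le\sqrt{\mathcal P(x,b)}+C\|\delta\|+C|b-b^\star|$. Together these give (4). $\blacksquare$

A continuous piecewise linear curve with $m$ interior knots is computed by $m$ neurons, in any output dimension. The piecewise linear interpolants of a surrogate stay in $\mathcal D$ and converge to it in $H^1$. By (3), infima over $\mathcal N_\infty$ therefore equal infima over all surrogates.

### 3.2 Tables and Masks

The absolute value $|u|=2u_+-u$ costs one neuron, and $\operatorname{ramp}(u)=u_+-(u-1)_+$ costs two.

**Lemma 2.** *Given bits $\beta_0,\dots,\beta_{N^3-1}$ and $\theta\in(0,1)$, some network of size at most $13N$ outputs $\beta_j$ at every input $s\in[j,j+1-\theta]$, for all $0\le j<N^3$.*

**Proof.** For a positive integer $c$, let
$$S_c(u)=\sum_{i=1}^{N-1}\operatorname{ramp}\big(1+(u-ic)/\theta\big).$$
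This equals $\lfloor u/c\rfloor$ whenever $u\in[0,Nc)$ has fractional part at most $1-\theta$. Hence $6N$ neurons compute the base-$N$ digits of $j$:
$$j_1=S_{N^2}(s),\quad j_2=S_N(s-N^2j_1),\quad j_3=S_1(s-N^2j_1-Nj_2).$$

For $0\le i,k<N$, set $c_{ik}=\sum_{m=0}^{N-1}2^m\beta_{N^2i+Nk+m}$. Every function of $j_2\in\{0,\dots,N-1\}$ is affine in the same $N$ neurons $(j_2-k)_+$. These neurons thus supply $c_{ij_2}$ for all $i$ at once. Another $2N$ neurons compute
$$c=\sum_{i=0}^{N-1}\big(c_{ij_2}-2^N|j_1-i|\big)_+=c_{j_1j_2}.$$
The binary digits of $c$ are obtained for $m=N-1,\dots,0$, using $2N$ neurons, from
$$\gamma_m=\operatorname{ramp}\Big(c-\sum_{m'>m}2^{m'}\gamma_{m'}-2^m+1\Big).$$
Finally, $\sum_m(\gamma_m-|j_3-m|)_+=\beta_j$ costs $2N$ neurons. $\blacksquare$

For $0<\varepsilon\le1$, an *$\varepsilon$-mask* is a network $q:[0,T]\to[0,1]$ that equals $1$ at every $t_l$ and vanishes outside a set of measure at most $\varepsilon T$.

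**Lemma 3.** *Arbitrary sampling times admit an $\varepsilon$-mask of size at most $C(M/\varepsilon)^{1/3}$. The uniform grid admits one of size $\lceil\log_2M\rceil+2$, for every $\varepsilon$.*

**Proof.** Take the least $N$ with $K=N^3-1\ge2M/\varepsilon$, and put $s=Kt/T$. Let $\beta_j=1$ exactly when the cell $[j,j+1)$ contains a rescaled sampling time. Choose $\theta\le\varepsilon/2$ so small that all rescaled sampling times have fractional part at most $1-\theta$. Apply $\operatorname{ramp}$ to the network of Lemma 2. The result equals $1$ at each $t_l$ and is positive on a set of measure at most $(M/K+\theta)T\le\varepsilon T$.

On the grid, let $k=\lceil\log_2M\rceil$, $u_0=(M-1)t/T$, and
$$u_j=|u_{j-1}-2^{k-j}|,\qquad j=1,\dots,k.$$
By induction, $u_j\in[0,2^{k-j}]$ and $\operatorname{dist}(u_j,\mathbb Z)=\operatorname{dist}(u_0,\mathbb Z)$. Hence $d=\frac12-|u_k-\frac12|$ equals $\operatorname{dist}(u_0,\mathbb Z)$, and $q=(1-2d/\varepsilon)_+$ is the required mask. $\blacksquare$

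### 3.3 Decoupling the Two Losses

**Lemma 4.** *Suppose that the law is finite, Assumption 1 holds, and an $\varepsilon$-mask of size $k$ exists. If $V\ge0$, $m\ge1$ and $U\ge V+m+k+2n$, then for all data and all $b\in\mathcal B$,*
$$D_U\le Q_U(b)\le D_V+C(m^{-4}+\varepsilon). \tag{6}$$

**Proof.** The lower bound is immediate. For the upper bound, let $y\in\mathcal N_m$ interpolate $y_b$ on $m+1$ equal intervals. The derivatives $\dot y_b$ are uniformly Lipschitz, so $\sup|y-y_b|\le Cm^{-2}$. Given $v\in\mathcal N_V$, define
$$x_i=v_i-(v_i-y_i-2Rq)_++(y_i-v_i-2Rq)_+,\qquad i=1,\dots,n. \tag{7}$$
Each $x_i$ lies between $y_i$ and $v_i$, so $x\in\mathcal N_U$. Moreover, $x=v$ where $q=1$, and $x=y$ where $q=0$.

Thus $x$ has the same data loss as $v$, while $\|x-y_b\|^2\le C(m^{-4}+\varepsilon)$. Since $\mathcal P(y_b,b)=0$ and the law is finite, (3) gives $\mathcal P(x,b)\le C(m^{-4}+\varepsilon)$. Take the infimum over $v$. $\blacksquare$

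## 4 Threshold Analysis

### 4.1 Window Law

We first leave the size unrestricted. Define
$$\psi(\omega)=a\omega^2+\int|e^{i\omega h}-1|^2\nu(dh),\qquad \kappa=\int_{\mathbb R}\frac{d\omega}{1+\psi(\omega)}.$$
For a finite law, $\psi$ is bounded and $\kappa=\infty$.

**Theorem 1.**

*(i) Suppose that $\kappa=\infty$ and Assumption 1 holds. For arbitrary sampling times and data, $Q_\infty(b)=D_\infty$ for every $b\in\mathcal B$. If $\eta>0$, every minimizing sequence over $\mathcal N_\infty\times\mathcal B$ has $\hat b\to0$.*

*(ii) Suppose that $\kappa<\infty$, that $\nu$ has a nonincreasing density (possibly zero), and that Assumption 2 holds. There is a constant $M_0$ such that, on the uniform grid with $M\ge M_0$, every surrogate $\hat x$ and $\hat b\in\mathcal B$ with $\mathcal L(\hat x,\hat b)\le\mathcal L(x^\star,b^\star)+\zeta$ satisfy*
$$|\hat b-b^\star|+\sup_t|\hat x(t)-x^\star(t)|\le C\big(Z+\eta+\sqrt\zeta\big).$$
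*Here $Z$ does not depend on $(\hat x,\hat b)$, and $Z\le\|w\|_M$. If the $w(t_l)$ are independent and centered with covariance $\sigma^2I$, then $\mathbb EZ^2=n\sigma^2/M$.*

**Proof.** With $\mathcal F$ denoting the Fourier transform, Plancherel's identity gives
$$\|u\|_{L_2(\mathbb R)}^2+\mathcal E_{\mathbb R}(u)=\frac1{2\pi}\int(1+\psi)|\mathcal Fu|^2d\omega. \tag{8}$$

(i) Let $\kappa_N=\int_{-N}^N(1+\psi)^{-1}d\omega$ and
$$\varphi_N(t)=\frac1{\kappa_N}\int_{-N}^N\frac{e^{i\omega t}}{1+\psi(\omega)}\,d\omega.$$
This function is real and Lipschitz, with $|\varphi_N|\le\varphi_N(0)=1$. For $u=\varphi_N$, the quantity (8) equals $2\pi/\kappa_N$, which tends to zero.

Fix Lipschitz functions $\chi_l:[0,T]\to[0,1]$ with disjoint supports and $\chi_l(t_l)=1$. Set
$$x_N(t)=y_b(t)+\sum_{l=1}^M\big(\varphi_N(t-t_l)\big)_+\,\chi_l(t)\big(\Pi\tilde x(t_l)-y_b(t)\big).$$
By convexity, $x_N$ is a surrogate, and its data loss is $D_\infty$. Translation, restriction and taking positive parts do not increase the $L_2$ norm or the energy. Hence (2) gives $\|x_N-y_b\|_H\to0$, and (3) gives $\mathcal P(x_N,b)\to0$. This proves $Q_\infty(b)=D_\infty$. The last assertion follows from (1).

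(ii) We first extend a Lipschitz function $z$ from $[0,T]$ to the line. Let $\rho$ be the density of $\nu$, extended by zero to $[T,\infty)$. The window part of $\mathcal E_I(z)$ is
$$\tfrac12\iint_{I^2}|z(s)-z(t)|^2\rho(|s-t|)\,ds\,dt.$$
Take $I=[-2T,3T]$ and $\varpi(t)=\operatorname{dist}(t,2T\mathbb Z)$. The map $\varpi$ is $1$-Lipschitz, so $\rho(|s-t|)\le\rho(|\varpi(s)-\varpi(t)|)$ almost everywhere. It also maps each of five consecutive subintervals isometrically onto $[0,T]$. Therefore $\mathcal E_I(z\circ\varpi)\le25\,\mathcal E(z)$.

Let $u=\chi\cdot(z\circ\varpi)$, where $\chi$ is a fixed Lipschitz cutoff supported in $[-T,2T]$ and equal to $1$ on $[0,T]$. All windows are shorter than $T$, so $\mathcal E_{\mathbb R}(u)=\mathcal E_I(u)$. By (2) and (8),
$$\int(1+\psi)|\mathcal Fu|^2d\omega\le C\|z\|_H^2.$$
Since $\kappa<\infty$, the transform $\mathcal Fu$ is integrable. Fourier inversion and the Cauchy–Schwarz inequality give
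$$\sup|z|\le C\|z\|_H,\quad |z(t)-z(s)|\le C\,\Omega(t-s)\|z\|_H,\quad |\langle w,z\rangle_M|\le CZ\|z\|_H, \tag{9}$$
where
$$\Omega(r)^2=\int\frac{|e^{i\omega r}-1|^2}{1+\psi}\,d\omega,\qquad Z^2=\frac1\kappa\int\Big|\frac1M\sum_lw(t_l)e^{i\omega t_l}\Big|^2\frac{d\omega}{1+\psi}.$$
The two stated properties of $Z$ follow by bounding the sum and by expanding its square, respectively. Dominated convergence gives $\Omega(r)\to0$ as $r\to0$.

Now put $\delta=\hat x-x^\star$ and $e=|\hat b-b^\star|+\|\delta\|_H$. The interval $[(l-1)T/M,lT/M]$ contains $t_l$, so (9) implies
$$\|\delta\|\le\sqrt T\,\|\delta\|_M+C\sup_{|r|\le T/M}\Omega(r)\,\|\delta\|_H.$$
Insert this in (4). For $M\ge M_0$ the last term is absorbed on the left, and we obtain
$$e^2\le C\big(\|\delta\|_M^2+\lambda\mathcal P(\hat x,\hat b)\big).$$
Expanding the assumed inequality between the objectives gives
$$\|\delta\|_M^2+\lambda\mathcal P(\hat x,\hat b)\le2\langle w,\delta\rangle_M+\eta\sqrt p\,|\hat b-b^\star|+\zeta. \tag{10}$$
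By (9), $e^2\le C(Z+\eta)e+C\zeta$. Solving for $e$ and using $\sup|\delta|\le Ce$ completes the proof. $\blacksquare$

Part (ii) applies in particular to every $\zeta$-minimizer over $\mathcal N_\infty\times\mathcal B$. Accuracy of the surrogate, which is a hypothesis in [1], is here part of the conclusion.

### 4.2 Network Size

A finite law can still identify the interactions if the surrogate is small enough. Let $M\to\infty$ and $U=U_M\to\infty$.

We call the objective *consistent* if, for all weights $\eta_M\ge0$ and tolerances $\zeta_M=o_P(1)$, all $\zeta_M$-minimizers satisfy
$$|\hat b-b^\star|\le C\eta_M+o_P(1).$$
We call it *asymptotically flat* if $\Delta_U=o_P(1)$. In that case (1) gives $\hat b\to0$ in probability for each fixed $\eta>0$. If instead $\eta_M\to0$, every $b\in\mathcal B$ belongs to an $o_P(1)$-minimizer. The two properties are therefore incompatible when $b^\star\ne0$.

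**Theorem 2.** *Suppose that the law is finite and Assumptions 1 and 2 hold. In (i) and (ii), let $U=U_M\to\infty$, and let the $w(t_l)$ be independent $N(0,\sigma^2I)$ vectors, independent of the sampling times, with $\sigma\ge0$ fixed.*

*(i) On the uniform grid, the objective is consistent if $U-\log_2M\to-\infty$. It is asymptotically flat if $U-\log_2M\to+\infty$ and $U^3/M$ tends to $0$ or to $\infty$.*

*(ii) For independent uniform sampling times, the objective is consistent if $U^3/M\to0$, and asymptotically flat if $U^3/M\to\infty$.*

*(iii) For arbitrary sampling times, arbitrary data and $\gamma>0$,*
$$\#\{U:\Delta_U>\gamma\}\le C_\gamma\big(1+\|\tilde x\|_M^2\big)M^{1/3}.$$
*On the uniform grid, $M^{1/3}$ can be replaced by $\log M$.*

**Proof.** *Step 1: uniform deviations.* Write $\delta=x-x^\star$ and
$$G_U=\sup_{x\in\mathcal N_U}|\langle w,\delta\rangle_M|,\qquad J_U=\sup_{x\in\mathcal N_U}\big|\|\delta\|_M^2-T^{-1}\|\delta\|^2\big|.$$
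Bartlett et al. [17] prove that a ReLU architecture on a directed acyclic graph, with $W$ parameters and $U$ units, has pseudodimension $\mathcal O(WU)$. Here $W=\mathcal O(U^2)$, so each coordinate class of $\mathcal N_U$ has pseudodimension $\mathcal O(U^3)$.

By the covering bound for bounded VC-subgraph classes [18, Theorem 2.6.7], the classes $\{\delta\}$ and $\{|\delta|^2\}$ have $L_2$ covering numbers at most $(C/r)^{CU^3}$ at radius $r<1$, under every probability measure. The entropy-integral bounds for Gaussian and empirical processes [18, Corollary 2.2.8 and Theorem 2.14.1] then give
$$\mathbb EG_U\le C\sigma\sqrt{U^3/M},\qquad \mathbb EJ_U\le C\sqrt{U^3/M}. \tag{11}$$
The first bound holds for both designs, and the second for random times.

For the grid we count linear pieces. On an interval where all earlier neurons are affine, the next neuron creates at most one knot. Thus $x\in\mathcal N_U$ has at most $2^U$ pieces. Since $x$ takes values in $\mathcal D$, the total variation of $|\delta|^2$ is at most $C2^U$. Comparing $|\delta(t_l)|^2$ with its average over $[(l-1)T/M,lT/M]$ gives
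$$J_U\le C\,2^U/M. \tag{12}$$

*Step 2: consistency.* In both consistency regimes, (11) and (12) show that $G_U+J_U=o_P(1)$. Let $x_U\in\mathcal N_U$ be the equispaced interpolant of $x^\star$. It converges uniformly to $x^\star$, and $\|w\|_M=\mathcal O_P(1)$. Hence
$$\|x_U-\tilde x\|_M^2=\|w\|_M^2+o_P(1),\qquad \mathcal P(x_U,b^\star)\to0. \tag{13}$$
Comparison with $(x_U,b^\star)$ shows that a $\zeta_M$-minimizer satisfies (10) with $\zeta=o_P(1)$. Consequently,
$$T^{-1}\|\hat x-x^\star\|^2+\lambda\mathcal P(\hat x,\hat b)\le\eta_M\sqrt p\,|\hat b-b^\star|+o_P(1).$$
By (4), $|\hat b-b^\star|^2\le C\eta_M|\hat b-b^\star|+o_P(1)$, which proves consistency.

*Step 3: flatness on the grid when $U^3/M\to0$.* Apply (6) with the grid mask and
$$V=m=\big\lfloor(U-\lceil\log_2M\rceil-2-2n)/2\big\rfloor\to\infty,$$
and let $\varepsilon\downarrow0$. By (13), $D_V\le\|w\|_M^2+o_P(1)$. Expanding the data loss gives $D_U\ge\|w\|_M^2-2G_U$. Therefore (11) yields
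$$\sup_{b\in\mathcal B}\big|Q_U(b)-\|w\|_M^2\big|=o_P(1).$$

*Step 4: flatness when $U^3/M\to\infty$.* Put $V=m=\lfloor U/4\rfloor$. By Lemma 3, there are $\varepsilon_M$-masks of size at most $U/4$ with $\varepsilon_M\to0$. In view of (6) and $D_U\ge D_\infty$, it suffices to show that $D_V-D_\infty=o_P(1)$.

Fix an integer $r\ge1$, and let $N=\lfloor(V-2n)/(13nr)\rfloor$ and $K=N^3-1$. Then $K/M\to\infty$. Use the unit cells in $s=Kt/T$, and let $\pi_M$ be the fraction of observations that share a cell with another. On the grid, $\pi_M=0$ for large $M$. For random times, $\mathbb E\pi_M\le M/K$.

For each cell containing exactly one $t_l$, store the first $r$ binary digits of each coordinate of $\Pi\tilde x(t_l)$, rescaled to $[0,1]$. Store zeros elsewhere. Use $nr$ copies of Lemma 2, with $\theta$ so small that they are exact at all sampling times. Recombine the digits, apply $\operatorname{ramp}$, and undo the rescaling. This gives $v\in\mathcal N_V$ with
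$$\|v-\Pi\tilde x\|_M^2\le4nR^2(4^{-r}+\pi_M).$$
The triangle inequality gives $\sqrt{D_V}\le\sqrt{D_\infty}+\|v-\Pi\tilde x\|_M$, and $D_\infty\le\|w\|_M^2=\mathcal O_P(1)$. Letting $M\to\infty$ and then $r\to\infty$ proves the claim.

*Step 5: counting sizes.* Choose $m$ and $\varepsilon$, depending on $\gamma$, so that the last term of (6) is at most $\gamma/2$. Let $k$ be the mask size from Lemma 3, and set $S=m+k+2n$. For $U\ge S$,
$$\Delta_U\le D_{U-S}-D_U+\gamma/2.$$
The sequence $D_U$ is nonincreasing and nonnegative, so
$$\sum_{U\ge S}(D_{U-S}-D_U)\le SD_0\le S\|\tilde x\|_M^2.$$
Hence at most $S(1+2\|\tilde x\|_M^2/\gamma)$ sizes have $\Delta_U>\gamma$. Lemma 3 gives the two bounds on $S$. $\blacksquare$

In Step 3 the best data loss is asymptotically that of the true trajectory. The failure therefore occurs without any appreciable fitting of noise, and the loss values give no sign of it.

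### 4.3 Frequency-Domain Interpretation

The multiplier $\psi(\omega)$ is the price that $\mathcal E$ charges for an oscillation of frequency $\omega$. Its boundedness is the source of the robustness bound in [1], where the oscillations belong to a fixed surrogate. Under joint minimization, the same boundedness lets the surrogate pass cheaply between the data and a wrong solution.

The function $\psi$ is also the characteristic exponent of a symmetric Lévy process whose jump lengths are the window lengths. The condition $\kappa<\infty$ is the classical criterion for points to have positive capacity for that process [11, 12].

This gives a rule for weighting the windows. Suppose that a residual of length $h\le h_{\max}$ is divided by $h^\alpha$ before squaring, so that $\nu(dh)=h^{-2\alpha}dh$ with $0\le\alpha<3/2$. As $|\omega|\to\infty$, we have $\psi(\omega)\asymp|\omega|^{2\alpha-1}$ for $\alpha>1/2$, and $\psi(\omega)=\mathcal O(\log|\omega|)$ otherwise. Hence
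$$\kappa<\infty\iff\alpha>1.$$
Even the difference quotient, $\alpha=1$, falls under Theorem 1(i). Under excitation, every $\alpha\in(1,3/2)$ falls under Theorem 1(ii) and still evaluates no derivative.

## 5 Examples

### 5.1 Systems with a Common Equilibrium

Suppose that $g(0,b)=0$ for all $b$, the law is finite, and the grid is uniform. In (7), take $y\equiv0$ and let $v$ interpolate $\Pi\tilde x$ with $M-2$ neurons. Letting $\varepsilon\downarrow0$ shows that, for all data,
$$Q_U\equiv D_\infty\qquad\text{whenever}\qquad U\ge M+\lceil\log_2M\rceil+2n. \tag{14}$$
For $M=300$ and $n=9$, the dimensions of the ecological experiment in [1], this bound is $327$ neurons. The surrogate used there has $512$ units. This compares scale only, since its wiring and activation need not be those of $\mathcal N_U$.

The proof of (14) works for any compact $\mathcal B$. On the clipped sigmoid box of [1], the sparsity penalty then sends every interaction score to its lower limit.

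### 5.2 A Single Three-Body Contagion

Consider
$$\dot x_1=-x_1+b(1-x_1)x_2x_3,\qquad\dot x_2=-x_2,\qquad\dot x_3=-x_3,$$
with $x^\star(0)=(0,1,1)$, $b^\star=1$, $\mathcal B=[0,1]$ and $R=1$. The origin is a common equilibrium. The feature $(1-x_1^\star)e^{-2t}$ is positive, so Assumption 2 holds for every nonzero window law, and the fixed-surrogate bounds of [1] apply.

Now take noiseless data on the grid and a nonzero finite law. At the sizes in (14), joint minimization deletes the only interaction, however small $\eta>0$ is. With the differential residual, unrestricted size and $M\ge M_0$, Theorem 1(ii) instead gives $|\hat b-1|\le C(\eta+\sqrt\zeta)$.

## 6 Conclusion

The fixed-surrogate guarantee for IntegralPINN does not extend to its joint objective without further restrictions. For finite window laws and ReLU surrogates with skip connections, consistency ends at $\log_2M$ neurons on a uniform grid and at order $M^{1/3}$ under random sampling. Among nonincreasing window densities, the size restriction on the grid can be removed exactly when $\kappa<\infty$.

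These results concern near-global minimizers with exact integration and unrestricted weights. They do not contradict the experiments in [1], since staged gradient training may never reach a masked surrogate. A guarantee for that algorithm would need to use a feature outside our model, such as its optimization path or its architecture. We have not determined the limiting behavior when $U-\log_2M$ stays bounded on the grid, or when $U\asymp M^{1/3}$ in either design. The size thresholds for smooth activations are also not addressed here.
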